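# When Exactly Does Random-Walk Self-Play Stall? At the Spectral Gap, and Sooner with Replay

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the theorem-graph model of self-play, a random walk proposes problems to a prover that may forget anything outside its training distribution. The argument of Chen and Li (2026) gives exponential growth of the knowledge when the training error is below the spectral gap $\lambda_0=1-\rho$. Jiang (2026) showed that, from a suitable start, growth can be stopped above $\lambda_0/e_{\min}$, where $e_{\min}$ is the smallest edge probability. We ask where the transition lies, and whether replay or selection by pass rate moves it. For every uniformly elliptic reversible walk with bounded reversible measure and $\lambda_0>0$, the critical error is exactly $\lambda_0$, from every finitely supported start. With replay weight $w$ and a selection rule that favours harder problems by a factor $\beta$, it is exactly $(1-w)(1-\beta\rho)_+$. Both devices therefore lower it. On Cayley graphs we also determine the guaranteed growth exponent below the threshold, as a Legendre transform of the asymptotic Rényi entropies of the walk.

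**Keywords:** self-play, forgetting, replay, spectral gap, Rényi entropy

## 1 Introduction

Self-play systems such as R-Zero (Huang et al., 2026) and Absolute Zero (Zhao et al., 2025) train a solver on problems that they generate themselves. Training guarantees accuracy only on the current problems, so a small error in every round can cancel the progress of the loop. Two natural remedies are to replay old problems and to give extra weight to problems that the solver finds hard.

Chen and Li (2026) model the loop by a reversible random walk on a graph of theorems. Their proof gives exponential growth of the set of solved problems when the training error $\epsilon$ is below the spectral gap $\lambda_0$. Jiang (2026) proved a converse up to the factor $1/e_{\min}$, which is at least the maximum degree. His prover knows a fixed finite window, and on a general graph the loop must start from a distribution adapted to that window. His upper bound does not depend on the replay weight.

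It is not clear that $\lambda_0$ should be the true threshold. The growth proof treats every unit of error as a unit of lost proposals. But neighbours of solved problems still pass the filter, so error near the edge of the knowledge may remove very little, and when $\lambda_0>0$ every finite set has a large edge.

> *At exactly which training error can a forgetful prover stop a random-walk curriculum, and do replay and selection by pass rate raise that error or lower it?*

We answer both parts for every uniformly elliptic walk that satisfies the hypotheses of Chen and Li. The threshold is $\lambda_0$ from every finitely supported start, and both remedies lower it by an explicit amount (Theorem 1). Below the threshold, the exponent of Chen and Li is the case $\alpha=2$ of a family of bounds. On Cayley graphs the best bound in this family is exact (Theorem 3). Table 1 compares these results with the earlier ones.

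**Table 1. Critical training error and growth exponent.** $T_3^{(L)}$ is the 3-regular tree with each edge subdivided into $L$ edges, $\theta=\arcsin\frac13$ and $\eta=-\ln(1-\epsilon)$.

| Setting | Chen and Li; Jiang | This paper |
|---|---|---|
| Random walk | in $[\lambda_0,\lambda_0/e_{\min}]$, worst start | $\lambda_0$, every start |
| Replay weight $w$ | at most $\lambda_0/e_{\min}$, worst start | $(1-w)\lambda_0$ |
| Selection of contrast $\beta$ | $O(L^{-2})$ on $T_3^{(L)}$, some weights | $(1-w)(1-\beta\rho)_+$ |
| Lazy walk on $T_3^{(L)}$ | about $0.016/L^2$ to $0.18/L^2$ | $\sin^2\frac{\theta}{2L}\approx0.029/L^2$ |
| Exponent on Cayley graphs | at least $h_2-2\eta$ | $\sup_{\alpha>1}\big(h_\alpha-\frac{\alpha}{\alpha-1}\eta\big)$ |

The mechanism is that the prover forgets thick regions all at once, so that almost none of its error is spent on edges. It also shelters a tiny part of the distribution near the start. This part decays like $\rho^t$, while the rest is removed at almost the full rate $\epsilon$. If $\epsilon>1-\rho$, the sheltered part takes over and the loop is back where it began.

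We make three contributions. First, we show that the law of the walk can be cut into pieces of prescribed masses with negligible boundaries, and that random thinning preserves this property for long enough to remove the whole distribution. Second, we use this to find the exact tolerance with replay and selection. Third, we replace the sheltered point by a growing set to find the exact growth exponent.

### 1.1 Related work

**Theory of self-play.** The graph model and the $\ell^2$ growth argument are due to Chen and Li (2026). The lower bound in Theorem 1 is a direct adaptation of that argument. The two tolerances and the formulations of replay and batch selection are from Jiang (2026). He also uses a time-varying prover to bound memoryless curricula on $T_3^{(L)}$ up to constants, and shows that replay greatly helps the non-backtracking curriculum there. Theorem 1 shows that it harms reversible walks.

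**Cutting heat kernels.** Frączyk and van Limbeek (2019) proved that the heat kernels of an infinite bounded-degree graph cannot be expanders uniformly in the time and the root. We need a quantitative statement for a given start. We derive it from $\lambda_0>0$, using level sets of a variant of the Green distance (see Blachère et al., 2008).

**Thinning and entropy.** Our bookkeeping uses the inverse-probability weights of Horvitz and Thompson (1952). Our second-moment estimate resembles the weak-disorder argument for directed polymers (Bolthausen, 1989). Asymptotic Rényi entropies of random walks were introduced by Golubeva et al. (2023). The formula of Theorem 3 has the form of the strong-converse exponent in source coding (Csiszár and Longo, 1971).

## 2 Model and preliminaries

We follow Jiang (2026). The problems are the vertices of an infinite connected graph $G=(V,E)$, and $B(S,k)$ is the set of vertices within distance $k$ of $S$. The curriculum is a nearest-neighbour kernel $P$, with holding allowed, that is reversible for a measure $\pi$. Throughout we assume
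$$\sup_x\pi(x)\le1,\qquad e_{\min}:=\inf_{x\sim y}P(x,y)>0,\qquad \rho:=\|P\|_{\ell^2(\pi)}<1,$$
and we put $\lambda_0=1-\rho$. The maximum degree $d$ is then finite, and $|B(x,k)|\le d^{k+1}$. The assumptions hold for the simple and lazy walks on every bounded-degree graph of positive conductance.

For a measure $\mu$ write $|\mu|=\mu(V)$ and $\|\mu\|^2=\sum_x\mu(x)^2/\pi(x)$. Reversibility gives $\|\mu P\|\le\rho\|\mu\|$. Also $P^{2n}(x,x)^{1/2n}\to\rho$ for every $x$ (Woess, 2000, Section 10).

Fix $p\in(0,1)$. In round $t$ the prover has pass rates $s_t:V\to[0,1]$ and knowledge $K_t=\{s_t\ge p\}$.

**Definition (Selection weight).** A selection weight is a function $\varpi:[0,1]\to[0,\infty)$ that vanishes on $[0,p/2)$, is continuous on $[p/2,1]$ and is positive on $[p/2,1)$. Its *contrast* is
$$\beta=\frac{\max_{[p/2,1]}\varpi}{\min_{[p,1]}\varpi}\in[1,\infty].$$
It is *frontier-favouring* if its minimum over $[p/2,1]$ is attained in $[p,1]$.

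The *flat filter* $\mathbf 1[s\ge p/2]$ of Chen and Li is frontier-favouring with $\beta=1$. Every weight that is nonincreasing on $[p/2,1]$ is also frontier-favouring.

Let $D_0=F_0=R_0$ be a finitely supported cold start and $w\in[0,1]$ a replay weight. The frontier, the replay buffer and the training distribution are
$$F_{t+1}(y)=\frac{(F_tP)(y)\,\varpi(s_t(y))}{Z_t},\qquad R_t=\frac1t\sum_{i<t}F_i,\qquad D_t=(1-w)F_t+wR_t, \tag{1}$$
where $Z_t$ normalises.

**Definition (Admissibility and tolerances).** A sequence $(s_t)$ is *admissible at level* $\epsilon\in[0,1)$ if in every round $Z_t>0$ and

- (i) $|s_t(x)-s_t(y)|\le p/2$ on every edge;
- (ii) $D_t(K_t)\ge1-\epsilon$.

The *divergence tolerance* $\epsilon^*_{\rm div}$ is the supremum of the levels at which all admissible sequences have $|K_t|\to\infty$. The *stall threshold* $\epsilon^*_{\rm bdd}$ is the infimum of the levels at which some admissible sequence has $\sup_t|K_t|<\infty$. Here $\sup\emptyset=0$ and $\inf\emptyset=1$. Always $\epsilon^*_{\rm div}\le\epsilon^*_{\rm bdd}$.

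**Theorem 0 (Chen and Li, 2026, proof of Theorem 4.2; Jiang, 2026, Theorem 1(a)).** *With the flat filter and $w=0$, every admissible sequence satisfies $|K_t|\ge c\,((1-\epsilon)/\rho)^{2t}$ with $c=(1-\epsilon)^2/\|D_0\|^2$. Moreover*
$$\lambda_0\le\inf_{D_0}\epsilon^*_{\rm div}\le\inf_{D_0}\epsilon^*_{\rm bdd}\le\lambda_0/e_{\min}.$$

## 3 Main results

### 3.1 The exact tolerance

**Theorem 1 (Exact tolerance).** *For every finitely supported cold start, every $w\in[0,1]$ and every frontier-favouring selection weight of contrast $\beta$,*
$$\epsilon^*_{\rm div}=\epsilon^*_{\rm bdd}=(1-w)\,(1-\beta\rho)_+ .$$
*Below this level $|K_t|$ grows exponentially along every admissible sequence. Above it some admissible sequence has $\bigcup_tK_t$ finite, and this half holds for every selection weight.*

For the flat filter without replay the threshold is $\lambda_0$, and no choice of $w$ or $\varpi$ does better. Replay lets the prover meet part of its accuracy requirement on old problems and concentrate its errors on the frontier. Selection lets it attract the distribution to a place of its choice by showing the preferred pass rate there.

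Fixed windows cannot prove the theorem. The walks $P$ and $(1-a)I+aP$ have the same quasi-stationary distributions on every window. Jiang's window stall therefore needs error at least $\lambda_0(P)$ for both, while the threshold of the second is $a\lambda_0(P)$.

**Corollary 2 (Examples).** *Let $\theta=\arcsin\frac13$.*

*(a) On $T_3^{(L)}$ with the flat filter, both tolerances equal $(1-w)(1-\cos\frac\theta L)$ for the simple random walk and $(1-w)\sin^2\frac{\theta}{2L}$ for the lazy random walk.*

*(b) Every selection weight with $\beta\ge1/\rho$ has both tolerances equal to $0$. This includes every weight with $\varpi(1)=0$.*

Part (b) applies to the reward shapes $1-s$ of Absolute Zero and $1-|2s-1|$ of R-Zero, used as batch weights on $[p/2,1]$. It is a worst-case statement about this abstraction of those systems.

### 3.2 The exact growth exponent

Let $G$ be a Cayley graph of a finitely generated nonamenable group with identity $o$. Let $P(x,y)=\nu(x^{-1}y)$, where $\nu$ is symmetric and its support consists of the generators and possibly $o$. Then $\rho<1$ (Kesten, 1959). With $\nu_t=\delta_oP^t$, the asymptotic Rényi entropy of order $\alpha>1$ is
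$$h_\alpha=\lim_{t\to\infty}\frac{1}{(1-\alpha)t}\ln\sum_x\nu_t(x)^\alpha .$$
Take the flat filter, $w=0$ and $D_0=\delta_o$. The *guaranteed knowledge* $N_t(\epsilon)$ is the minimum of $|K_t|$ over the sequences admissible at level $\epsilon$. The minimiser may depend on $t$.

**Theorem 3 (Exact growth exponent).** *For $0<\epsilon<\lambda_0$ and $\eta=-\ln(1-\epsilon)$,*
$$\lim_{t\to\infty}\frac1t\ln N_t(\epsilon)=g(\eta):=\sup_{\alpha>1}\Big(h_\alpha-\frac{\alpha}{\alpha-1}\,\eta\Big).$$

Since $\sum_x\nu_t(x)^2=\nu_{2t}(o)$, we have $h_2=-2\ln\rho$. The term $\alpha=2$ is thus the exponent of Theorem 0, and it can be far from optimal. For the simple random walk on the 3-regular tree, $g$ tends to $\frac13\ln2\approx0.231$ as $\epsilon\to0$, while $h_2=\ln\frac98\approx0.118$ (Remark E.2).

## 4 Technical overview

### 4.1 Forgetting without waste

**Cheap cuts.** Because $\rho<1$, there is a Lipschitz level function such that the walk spends bounded expected time on each level. The number of effective steps in $t$ rounds fluctuates by about $\sqrt t$, so no level carries more than $O(t^{-1/2})$ of the law at time $t$ (Lemma B.1). Blocks of levels then form classes with any prescribed masses and light boundaries (Lemma B.2).

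**The sweep.** During a period of $T$ rounds the prover forgets one class per round. Each class holds at most about a fraction $1-r$ of what remains. It holds very little of the replay buffer, so the training error is at most about $(1-w)(1-r)$.

**Repeating the sweep.** Deleting classes outright would concentrate the remainder on few levels, and cheap cuts would run out. The prover therefore keeps a random fraction $f$ of each class, with $f$ somewhat larger than $r^T$. Up to bounded factors, the rescaled survivors are an unbiased copy of the free walk. Their expected squared norm is multiplied by $O(\rho^{2T}/f)$ per period, which is small when $r>\rho^2$ (Lemma C.1). The copy therefore stays spread over many levels.

### 4.2 The takeover

The prover separates a core of exponentially small mass at a vertex $o$ and confines it, which costs almost no error. Held at the preferred pass rate, the core is multiplied by about $\beta\rho$ per round, while the rest is multiplied by about $r$. If $r<\beta\rho$, the core eventually dominates. The prover then deletes the rest and starts again (Proposition D.1). For Theorem 3 the core is confined to the powers $A^m$ of an optimally chosen finite set.

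## 5 Conclusion

For reversible random-walk curricula the spectral gap is exactly the training error at which guaranteed growth ends. Replay and selection by pass rate can only reduce it.

Three questions remain. The first is whether the same threshold holds against the conservative provers of Jiang (2026), which may not freely raise pass rates off the training support; our prover is not of this kind. The second is the exact threshold for non-reversible walks and for proposal rules that read the pass rates. The third is how fast the knowledge of the best stalling prover diverges as $\epsilon$ decreases to the threshold.

## Appendix A. Growth below the threshold, and Corollary 2

**Roadmap.** This appendix proves the growth half of Theorem 1 and derives Corollary 2. Appendices B–D construct the stalling prover. Appendix E proves Theorem 3.

**Proof of the growth half of Theorem 1.** Let $\epsilon<(1-w)(1-\beta\rho)_+$ and $\epsilon'=\epsilon/(1-w)$. By (ii), $F_t(K_t)\ge1-\epsilon'$. By (i), every proposal from $K_t$ has pass rate at least $p/2$. Hence
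$$Z_t\ge(1-\epsilon')\min_{[p/2,1]}\varpi=(1-\epsilon')\min_{[p,1]}\varpi,\qquad\text{so}\qquad \|F_{t+1}\|\le\frac{\beta\rho}{1-\epsilon'}\,\|F_t\|.$$
The last factor is less than $1$. By Cauchy–Schwarz, $(1-\epsilon')^2\le|K_t|\,\|F_t\|^2$, so $|K_t|$ grows exponentially. ∎

**Proof of Corollary 2.** Part (b) is immediate from Theorem 1. For (a), start the simple random walk at a branch vertex $o$. Its successive distinct branch vertices form a simple random walk $\bar P$ on the 3-regular tree, whose spectral radius is $2\sqrt2/3=\cos\theta$ (Woess, 2000, Lemma 1.24).

By symmetry the times between these moves are i.i.d. and independent of the moves. Each is distributed as the exit time $\tau$ of the simple walk on $\mathbb Z$ from $(-L,L)$. For $z=1/\cos\xi$ with $0\le\xi<\pi/(2L)$, the gambler's-ruin formula gives $\mathbb Ez^\tau=1/\cos(L\xi)$. Therefore
$$\sum_tz^tP^t(o,o)=c(z)\sum_k\cos(L\xi)^{-k}\,\bar P^k(o,o),$$
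where $c(z)\in[1,\infty)$ accounts for the visits to $o$ before time $\tau$. The series converges for $L\xi<\theta$ and diverges for $L\xi>\theta$. So $\rho=\cos(\theta/L)$, and the lazy walk has spectral radius $(1+\rho)/2$. Apply Theorem 1 with $\beta=1$. ∎

## Appendix B. Cutting the law of the walk

**Lemma B.1 (Level function).** *There is $\phi:V\to\mathbb Z$ with $|\phi(x)-\phi(y)|\le1$ on edges such that $Q(\mu):=\max_i\mu(\{\phi=i\})$ satisfies*
$$Q(FP^t)\le C(t+1)^{-1/2}$$
*for every probability measure $F$ and every $t\ge0$. The constant $C$ depends only on $P$.*

*Proof.* Fix a vertex $o$ and $z\in(1,1/\rho)$, and let $H(x)=\sum_kz^kP^k(x,o)$. This is positive, and it is finite because $P^k(x,o)\le\rho^k\sqrt{\pi(o)/\pi(x)}$. It satisfies $PH\le H/z$. In particular $e_{\min}H(y)\le H(x)$ for neighbours $x,y$. So $\phi=\lfloor\ln H/\ln e_{\min}\rfloor$ changes by at most $1$ along an edge.

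Put $c=e_{\min}^2$. Since $P^2(x,x)\ge c$, we can write $P^2=cI+(1-c)\tilde P$ with $\tilde P$ stochastic, and then $\tilde PH\le z^{-2}H$. On one level the values of $H$ differ by a factor of at most $1/e_{\min}$. Markov's inequality therefore gives
$$\tilde P^k\big(x,\{\phi=\phi(x)\}\big)\le z^{-2k}/e_{\min}.$$
By the strong Markov property, the $\tilde P$-chain visits any level at most $1/(e_{\min}(1-z^{-2}))$ times in expectation, from any start.

For $t=2n+j$ with $j\in\{0,1\}$,
$$FP^t=\sum_k\Pr\big(\mathrm{Bin}(n,1-c)=k\big)\,FP^j\tilde P^k .$$
The largest binomial probability is $O((n+1)^{-1/2})$, which proves the bound. ∎

The functional $Q$ is subadditive. The Lipschitz property gives
$$\mu(B(x,k))\le(2k+1)Q(\mu),\qquad Q(\mu P^k)\le(2k+1)Q(\mu). \tag{2}$$

**Lemma B.2 (Partition).** *Let $(q_0,\dots,q_{T-1})$ be a probability vector and $\kappa\ge1$ an integer. Let $\mu,R$ be probability measures and $\tau=\max\{Q(\mu),Q(R)\}$. There is a partition $V=V_0\cup\dots\cup V_{T-1}$ such that, under both measures, $V_j$ has mass $q_j+O(\tau^{1/4})$ and the rim*
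$$\{x:B(x,\kappa)\text{ meets two classes}\}$$
*has mass $O(\tau^{1/2})$. The constants depend only on $T$ and $\kappa$.*

*Proof.* Cut $\mathbb Z$ into blocks of $\Delta=\lceil\tau^{-1/2}\rceil$ consecutive levels. A given level lies within $\kappa$ of another block for at most $2\kappa$ of the $\Delta$ possible offsets. So for some offset these levels have $(\mu+R)$-mass at most $4\kappa/\Delta$. They contain the rim of any partition into unions of blocks.

Each block has mass at most $\Delta\tau\le2\sqrt\tau$ under both measures. Assign the blocks to classes independently with law $q$. Under either measure the mass of $V_j$ has mean $q_j$ and variance at most $2\sqrt\tau$. Hence for some assignment the $2T$ squared deviations sum to at most $4T\sqrt\tau$. ∎

## Appendix C. The sweep

### C.1 Two operations and the parameters

Fix pass rates $u\in[p,1)$ and $v\in[p/2,1)$ with $b:=\varpi(v)/\varpi(u)\ge1$. Rescaling $\varpi$ does not change (1), so let $\varpi(u)=1$. Choose $\Lambda\ge1$ with $\Lambda^{-1}\le\varpi\le\Lambda$ on $[p/2,\max\{u,v\}]$. Put $\omega=\varpi(p/2)$ and $\ell=\lceil2/p\rceil$.

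We follow the frontier without normalising it, so a round with profile $s$ sends $\mu$ to $(\mu P)\cdot\varpi(s)$. Under the *default profile* $s\equiv u$, every vertex is known and every weight is $1$. The knowledge will be made finite at the end of Appendix D. There are two operations on a finite set $S$.

- **Cull $S$, keeping $S'\subseteq S$.** Set $s=p/2$ on $S'$, $s=0$ on $S\setminus S'$, and $s(x)=\min\{u,\frac p2\mathrm{dist}(x,S)\}$ off $S$. The unknown vertices are those of $B(S,1)$.
- **Boost $S$.** Let $s(x)$ be the number nearest to $u$ among those within $\frac p2\mathrm{dist}(x,S)$ of $v$. The weight on $S$ is $b$.

Both profiles satisfy (i) and equal $u$ at distance at least $\ell$ from $S$. Their weights lie in $[\Lambda^{-1},\Lambda]$, apart from the weight $0$ on $S\setminus S'$. Operations on sets at distance at least $2\ell$ can be performed in the same round.

Fix $\rho^2<r<r_1<1$ and $\delta\in(0,1)$. Put $a_0=1$ and $a_{j+1}=\max\{a_j-\delta,\,ra_j\}$, so that $a_j=O(r^j)$. Let $f=r_1^T$, where $T$ is even and so large that
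$$4\Lambda^7\max\{\rho^{2T},\,a_{T-1},\,f^2\}\le\delta f. \tag{3}$$
Put $q_j=a_j-a_{j+1}$ for $j\le T-2$, and $q_{T-1}=a_{T-1}$. Then $\sum_{i\ge j}q_i=a_j$, every $q_j\le\delta$, and $q_j\le(1-r)a_j$ for $j\le T-2$. From now on, implied constants may depend on all these parameters.

### C.2 Definition and properties

Call finitely supported measures $\mu,\sigma$ *matched* if $\Lambda^{-2}\sigma\le\mu\le\Lambda^2\sigma$. Here $\mu$ is actual frontier mass and $\sigma$ is a bookkeeping measure.

A *sweep* takes a matched pair, a probability measure $R$ and a finite forbidden set $W$, and lasts $T$ rounds. If $\mu=0$ it does nothing. Otherwise take the partition of Lemma B.2 for $\mu/|\mu|$ and $R$, with $\kappa=3T+\ell+1$ and the corresponding $\tau$. Let $Y=B(\operatorname{supp}\mu,T)$. Call $y\in Y$ *deep* if $B(y,2T+\ell)\subseteq V_j$ for some $j\le T-2$. Put
$$S_j=\{y\in Y:B(y,T+\ell)\subseteq V_j\}\quad(j\le T-2),$$
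$$S_{T-1}=\{y\in Y:y\text{ is not deep, or }y\in W\}.$$

Start from $\mu_0=\mu$ and $\sigma_0=\sigma$. In round $j=0,\dots,T-1$ cull $S_j$. Keep each $y\in S_j$ with $\mu_jP(y)>0$ independently with probability
$$\chi_j(y)=\min\Big\{1,\ f\,\frac{\sigma_jP(y)}{\mu_jP(y)}\Big\},$$
except that nothing in $W$ is kept in the last round. This defines $\mu_{j+1}$. Let $\sigma_{j+1}$ equal $\sigma_jP$ off $S_j$, $\sigma_jP/\chi_j$ at the kept vertices, and $0$ on the rest of $S_j$. The measures $\mu_j$ and $\sigma_j$ always have the same support.

The output is $\mu'=\mu_T/f$ and $\sigma'=\sigma_T$. The unknown set of round $j$ is $U_j=B(S_j,1)$.

**Lemma C.1 (One sweep).**

*(a) For every outcome, $\mu'$ and $\sigma'$ are matched. For $j\le T-1$, $\mu_j\le\Lambda\,\mu P^j$ and $|\mu_j|\ge\Lambda^{-4}f|\sigma'|$.*

*(b) $\mathbb E\sigma'=(\sigma P^T)\mathbf 1_{V\setminus W}$ and $\mathbb E\|\sigma'\|^2\le\frac12\|\sigma\|^2$. For every $\psi:V\to[0,1]$, $\operatorname{Var}\sigma'(\psi)\le d^{2T+1}\|\sigma\|^2$.*

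*(c) $R(U_j)\le\delta+R(B(W,1))+O(\tau^{1/4})$. If $|\sigma|\le2$ and $|\sigma'|\ge\frac12$, then*
$$\frac{\mu_j(U_j)}{|\mu_j|}\le1-r+\delta+O\big(\tau^{1/4}+\sigma P^T(B(W,2))\big).$$

*(d) If the same sets are culled and nothing is kept, then $\mu_T=0$. The bound $\mu_j\le\Lambda\,\mu P^j$ and the bound on $R(U_j)$ still hold.*

*Proof.* Expand the measures as sums over paths of length $T$ from $\operatorname{supp}\mu$. Round $j$ weights a path according to its position at time $j+1$. We use two facts.

- (P1) A path that comes within distance $\ell$ of $S_j$, where $j\le T-2$, lies entirely in $V_j$. So a path meets a weight other than $1$ in at most one round before the last, and that round is the index of its starting class.
- (P2) A path ending at a deep vertex of $V_j$ is in $S_j$ at time $j+1$.

(a) By (P1), $\mu_j\le\Lambda\,\mu P^j$ for $j\le T-1$. For the same reason $\mu_T\le\Lambda^2\mu P^T$ and $|\mu_T|\le\Lambda^2|\mu_j|$.

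Let $j\le T-2$ and $y\in S_j$. By (P1), $\mu_jP(y)=\mu P^{j+1}(y)$, and likewise for $\sigma$. Since $f\Lambda^2\le1$, the minimum defining $\chi_j(y)$ is its second term. Hence $\mu_{j+1}(y)=\omega f\sigma_{j+1}(y)$. By (P1) the paths through $y$ at time $j+1$ meet no further factor before the last round. Every path that passes through no such point contributes at least $\Lambda^{-3}\ge\Lambda^{-1}f$ times as much to $\tilde\mu:=\mu_{T-1}P$ as to $\tilde\sigma:=\sigma_{T-1}P$. With (P2) this gives
$$\tilde\mu\ge\Lambda^{-1}f\tilde\sigma\ \text{ everywhere},\qquad\tilde\mu=\omega f\tilde\sigma\ \text{ at deep vertices}.$$

At a vertex kept in the last round,
$$\frac{\mu'}{\sigma'}=\omega\min\Big\{1,\frac{\tilde\mu}{f\tilde\sigma}\Big\}\in[\Lambda^{-2},\Lambda].$$
Both measures vanish on the rest of $S_{T-1}$. Every other vertex of their support is deep, and there $\mu'/\sigma'$ is $\omega$ times a weight in $[\Lambda^{-1},\Lambda]$. So the output is matched, and $|\mu_j|\ge\Lambda^{-2}f|\mu'|\ge\Lambda^{-4}f|\sigma'|$.

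(b) Given the past, $\sigma_{j+1}$ has mean $\sigma_jP$, apart from the deletion on $W$ in the last round. This gives the first claim. By (a),
$$\sigma'\le\Lambda^2\mu_T/f\le\Lambda^6f^{-1}\sigma P^T .$$
Hence $\mathbb E\sigma'(y)^2\le\Lambda^6f^{-1}(\sigma P^T(y))^2$. Summing and using (3),
$$\mathbb E\|\sigma'\|^2\le\Lambda^6f^{-1}\rho^{2T}\|\sigma\|^2\le\tfrac12\|\sigma\|^2 .$$

Realise the coins by independent uniform variables indexed by round and vertex. By induction, $\mu_j(y)$ and $\sigma_j(y)$ depend only on the variables at vertices of $B(y,j)$. So $\sigma'(y)$ and $\sigma'(y')$ are independent when $\mathrm{dist}(y,y')>2T$, and
$$\operatorname{Var}\sigma'(\psi)\le d^{2T+1}\sum_y\mathbb E\sigma'(y)^2\le d^{2T+1}\|\sigma\|^2 .$$

(c) Let $j\le T-2$. Then $U_j\subseteq V_j$, which bounds $R(U_j)$. By (P1), paths that start in $V_i$ with $i\ge j$ have weight $1$ before round $j$, and paths that meet $U_j$ start in $V_j$. Therefore
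$$\frac{\mu_j(U_j)}{|\mu_j|}\le\frac{\mu(V_j)}{\sum_{i\ge j}\mu(V_i)}\le\frac{q_j}{a_j}+O(\tau^{1/4})\le1-r+O(\tau^{1/4}).$$
Here we may assume that $\tau$ is small, since the claim is trivial otherwise.

For the last round, the choice of $\kappa$ ensures that every vertex within distance $T+1$ of a non-deep vertex of $Y$ lies in $V_{T-1}$ or in the rim. This bounds $R(U_{T-1})$, and it gives
$$\mu_{T-1}(U_{T-1})\le\Lambda|\mu|\big(a_{T-1}+O(\tau^{1/4})\big)+\Lambda^3\,\sigma P^T(B(W,2)).$$
Now $|\mu|\le2\Lambda^2$ and $|\mu_{T-1}|\ge\Lambda^{-4}f/2$. After division the main term is at most $4\Lambda^7a_{T-1}/f\le\delta$.

(d) Paths ending at deep vertices are removed by (P2), and all others are removed in the last round. The two bounds did not depend on which vertices were kept. ∎

## Appendix D. The takeover: proof of Theorem 1

### D.1 One cycle

Fix a vertex $o$ and a finite family $\mathcal F$ of finitely supported probability measures that charge $o$. Fix finite sets $A_0=\{o\},A_1,A_2,\dots$ such that

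- (H1) $\Lambda^{-1}b^{T-1}P^T(x,A_{m+1})\ge2f$ for all $m$ and all $x\in A_m$;
- (H2) $\sum_{m\ge0}FP^{n+mT}(B(A_m,k))\to0$ as $n\to\infty$, for all $k$ and all $F\in\mathcal F$.

Put $k_0=2T+2\ell$, and let $J$ be the least integer with $b^Tf^J\le f^3$. Let $n$ be even. Asymptotic notation refers to $n\to\infty$ with all other data fixed.

Suppose the frontier is some $F\in\mathcal F$, and write $\nu_t=FP^t$. Define the *core* measures
$$\gamma_0=\omega\,\nu_n(o)\,\delta_o,\qquad\gamma_{m+1}=\omega b^{T-1}(\gamma_mP^T)\mathbf 1_{A_{m+1}} .$$
By (H1), $|\gamma_m|f^{-m}$ at least doubles at each step. Let $M$ be the least $m$ with $b^T|\gamma_m|>f^{m+2}$. Since $\nu_n(o)\ge F(o)e_{\min}^n$, we have $M=O(n)$. Put
$$W_m=B(A_m,k_0)\quad(m\le M),\qquad W_{M+i}=B(A_M,k_0+iT)\quad(1\le i\le J).$$

A *cycle* has four stages.

1. Use the default profile for $n-1$ rounds. Then cull $W_0$, keeping only $o$. The frontier becomes $\gamma_0+\mu^0$, where the *bulk* $\mu^0$ is matched with $\sigma^0=\nu_n\mathbf 1_{V\setminus W_0}$.
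2. In each period $m=0,\dots,M-1$ of $T$ rounds, sweep $(\mu^m,\sigma^m)$ with $W=W_{m+1}$ and with $R$ the replay buffer at the start of the period. Call the output $(\mu^{m+1},\sigma^{m+1})$. In the same rounds, boost $B(A_m,T)$ for $T-1$ rounds and then cull it, keeping its vertices in $A_{m+1}$.
3. In periods $M,\dots,M+J-1$, sweep in the same way and leave the core alone.
4. In period $M+J$, delete the bulk by Lemma C.1(d) with $W=\emptyset$.

At the start of period $m$ the bulk avoids $W_m$. So throughout the period, the bulk and its operations stay at distance more than $2\ell$ from the core and its operations, and the two do not interact. The frontier at the start of period $m$ is therefore $f^m\mu^m$ plus the core. The core is $\gamma_m$ for $m\le M$ and $\gamma_MP^{(m-M)T}$ afterwards. Its mass is positive, so every $Z_t>0$.

**Proposition D.1 (Takeover).** *Let $n$ be even and large enough. Suppose the prover runs cycles one after another from time $0$, each starting from a frontier in $\mathcal F$. Then the coins can be fixed so that in every round*
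$$F_t(V\setminus K_t)\le1-r+3\delta .$$
*If $A_m=\{o\}$ for all $m$, then also $R_t(V\setminus K_t)\le2\delta$. Each cycle lasts $n+(M+J+1)T$ rounds and ends with frontier proportional to $\gamma_MP^{(J+1)T}$.*

*Proof.* The last sentence holds by construction. We fix the coins one cycle at a time. The estimates in Steps 1 and 2 do not depend on the earlier cycles.

*Step 1 (the bulk stays close to the free walk).* The number $M$ and the sets $W_m$ do not depend on the coins. By Lemma C.1(b), $\mathbb E\sigma^m$ is the law at time $n+mT$ of the walk from $F$, killed if it is in $W_i$ at time $n+iT$ for some $i\le m$. In particular $\mathbb E\sigma^m\le\nu_{n+mT}$. Moreover
$$\sum_{i\le M+J}\nu_{n+iT}(B(W_i,2))=o(1).$$
This follows from (H2), because each of the $J$ terms with $i>M$ is at most $\nu_{n+MT}(B(A_M,k_0+2JT+2))$. Hence $\mathbb E|\sigma^m|=1-o(1)$.

Let $\psi:V\to[0,1]$. Given the first $i$ periods, the mean of $\sigma^m(\psi)$ is $\sigma^i(\psi_i)$ for a deterministic $\psi_i:V\to[0,1]$. Adding the variances of these martingale increments gives
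$$\operatorname{Var}\sigma^m(\psi)\le d^{2T+1}\sum_{i<m}\mathbb E\|\sigma^i\|^2\le2d^{2T+1}\|\sigma^0\|^2=O(\rho^{2n}).$$

For each $m\le M+J$ apply Chebyshev's inequality, with deviation $1/n$, to the following functions:

- the constant $1$;
- the indicators of the $O(n)$ levels that can be reached during the cycle;
- the function $P^T\mathbf 1_{B(W_{m+1},2)}$, if $m<M+J$.

The total failure probability is $O(n^4\rho^{2n})<1$. Fix an outcome with no failure. By Lemma B.1, uniformly in these $m$,
$$|\sigma^m|\in[\tfrac12,2],\qquad Q(\sigma^m)=O(n^{-1/2}),\qquad\sigma^mP^T(B(W_{m+1},2))=o(1). \tag{4}$$

*Step 2 (the frontier is spread over levels).* During period $m<M$ the core has mass at most $b^T|\gamma_m|\le2^{m+1-M}f^{m+2}$. By Lemma C.1(a) and (4), the bulk has mass at least $\Lambda^{-4}f^{m+1}/2$. By (3), the core is therefore at most a fraction
$$2^{m+1-M}\delta \tag{5}$$
of the frontier. Lemma C.1(a), (2) and (4) now give $Q(F_t)\le O(n^{-1/2})+2^{m+1-M}$ in this period.

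By Lemma B.1, stage 1 contributes $O(\sqrt n)$ to the sum of $Q(F_t)$. Stages 3 and 4 have $O(1)$ rounds. So the sum of $Q(F_t)$ over the whole cycle is $O(\sqrt n)$.

*Step 3 (so is the buffer).* Every operation of the $i$-th cycle takes place at a time $t\ge in-1$. By Step 2 and subadditivity, $Q(R_t)=O(i\sqrt n/t)=O(n^{-1/2})$ at all these times, uniformly in $i$. With (4), every sweep has $\tau=O(n^{-1/2})$.

*Step 4 (errors).* The cull in stage 1 leaves frontier mass $\nu_{n-1}(B(o,k_0+1))=o(1)$ unknown. In stages 2 and 3, Lemma C.1(c) and (4) show that the unknown fraction of the bulk is at most $1-r+\delta+o(1)$. The core adds at most $\delta$ in stage 2, by (5), and nothing in stage 3. In stage 4 the core is known, and the ratio of bulk to core is at most
$$\frac{2\Lambda^3f^{M+J}}{b^{-T}f^{M+2}}\le2\Lambda^3f\le\delta .$$
This proves the bound for $F_t$.

Now let every $A_m=\{o\}$. The forbidden sets, the cull of stage 1 and the operations on the core then lie in a ball of radius $O(1)$. By (2) and Step 3, such a ball has $R_t$-mass $o(1)$. Within a period, $R_t$ changes by at most $T/n$ in total variation. Lemma C.1(c),(d) therefore give $R_t(V\setminus K_t)\le\delta+o(1)$. ∎

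### D.2 Proof of Theorem 1

Let $\varpi$ be any selection weight, and let $(1-w)(1-\beta\rho)_+<\epsilon<1$. By continuity of $\varpi$ we can choose $u,v$ with $b\ge1$ and $(1-w)(1-b\rho)_+<\epsilon$. Then choose $r$, $r_1$ and $\delta$ with
$$\rho^2<r<r_1<\min\{1,b\rho\},\qquad(1-w)(1-r)+3\delta\le\epsilon .$$

Take $o\in\operatorname{supp}D_0$ and $A_m=\{o\}$ for all $m$. Since $r_1<b\rho$ and $P^T(o,o)^{1/T}\to\rho$ along even $T$, both (3) and (H1) hold for large even $T$. Let $\mathcal F=\{D_0,\ \delta_oP^{(J+1)T}\}$. Both members charge $o$, and (H2) holds because $FP^t(B(o,k))=O(\rho^t)$.

Each cycle ends at the second member of $\mathcal F$, so the prover can run cycles for ever. By Proposition D.1, in every round
$$D_t(V\setminus K_t)\le(1-w)(1-r+3\delta)+2w\delta\le\epsilon .$$

The cycles start in $\mathcal F$ and have bounded length, so all frontiers and proposals lie in one finite set $X$. Replace $s_t$ by
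$$\min\Big\{s_t,\ \big(1-\tfrac p2\,\mathrm{dist}(\cdot,X)\big)_+\Big\}. \tag{6}$$
This preserves (i) and changes nothing on $X$, so the dynamics and the errors are unchanged. Now $K_t\subseteq B(X,\ell)$ for all $t$.

Hence $\epsilon^*_{\rm bdd}\le(1-w)(1-\beta\rho)_+$. For frontier-favouring weights, Appendix A gives the matching lower bound on $\epsilon^*_{\rm div}$. ∎

## Appendix E. The growth exponent: proof of Theorem 3

**Roadmap.** The lower bound is Hölder's inequality. Lemma E.1 finds a set for which it is nearly tight, and the prover uses the powers of that set as the core. Here $\pi\equiv1$, $u=v=p$ and $b=\Lambda=1$. The hypothesis on $\epsilon$ says that $0<\eta<-\ln\rho$.

**Lower bound.** The sequence $\sum_x\nu_t(x)^\alpha$ is supermultiplicative, because $(\sum_ic_i)^\alpha\ge\sum_ic_i^\alpha$ for $c_i\ge0$. By Fekete's lemma $h_\alpha$ exists, and $\sum_x\nu_t(x)^\alpha\le e^{-(\alpha-1)h_\alpha t}$. Hölder's inequality then gives, for every finite set $S$,
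$$\nu_t(S)\le\big(|S|\,e^{-h_\alpha t}\big)^{(\alpha-1)/\alpha}. \tag{7}$$

Along an admissible sequence $Z_t\ge1-\epsilon$, as in Appendix A. Hence $D_t\le e^{\eta t}\nu_t$, and so $\nu_t(K_t)\ge e^{-\eta(t+1)}$. By (7),
$$\ln|K_t|\ge h_\alpha t-\frac\alpha{\alpha-1}\,\eta\,(t+1)$$
for every $\alpha>1$. Thus $\liminf_t\frac1t\ln N_t(\epsilon)\ge g(\eta)$.

**Lemma E.1 (A nearly optimal set).** *For every $g'>g(\eta)$ there are $\eta'<\eta$, $t_0\ge1$ and a finite set $A$ with $\nu_{t_0}(A)\ge e^{-\eta't_0}$ and $|A|\le e^{g't_0}$.*

*Proof.* Let $\mathcal C$ be the closure of the set of pairs $(x,y)$ such that $\nu_t(A)\ge e^{-xt}$ and $|A|\le e^{yt}$ for some $t\ge1$ and some finite $A$. It is closed upwards. It is convex, because $\nu_{t+t'}(AA')\ge\nu_t(A)\nu_{t'}(A')$ and $|AA'|\le|A||A'|$. It suffices to show that $(\eta,g')$ is an interior point of $\mathcal C$.

Suppose not. Then there are $a,a'\ge0$, not both zero, with $ax+a'y\ge a\eta+a'g'$ on $\mathcal C$. Since $(0,\ln(d+1))\in\mathcal C$ and $\eta>0$, we have $a'>0$. Scaling to $a'=1$ gives
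$$\nu_t(A)^a\le|A|\,e^{-(a\eta+g')t}\qquad\text{whenever }\nu_t(A)>0 .$$
Taking $A=\{o\}$ and even $t\to\infty$ gives $g'\le a(-\ln\rho-\eta)$. But $g'>h_2-2\eta=2(-\ln\rho-\eta)$, so $a>2$. Put $\alpha=a/(a-1)$, so that $a=\alpha/(\alpha-1)$.

Let $m_i$ be the $i$-th largest atom of $\nu_t$. The set of the $i$ largest atoms has mass at least $im_i$, so the inequality above gives
$$m_i^\alpha\le i^{-1}e^{-(\alpha-1)(a\eta+g')t}.$$
There are at most $(d+1)^t$ atoms, so the factors $i^{-1}$ sum to $O(t)$. Hence $h_\alpha\ge a\eta+g'$. This says that $g(\eta)\ge g'$, a contradiction. ∎

**Upper bound.** Take $g'\in(g(\eta),g(\eta)+\eta)$. Since $\sup_\alpha h_\alpha\ge g(\eta)+\eta$, some $\alpha>1$ has $h_\alpha>g'$. Let $\eta'$, $t_0$ and $A$ be as in Lemma E.1. Choose $r$, $r_1$ and $\delta$ with
$$1-\epsilon<r<r_1<e^{-\eta'},\qquad1-r+3\delta\le\epsilon .$$
Then $r>\rho>\rho^2$. Let $T$ be a large even multiple of $t_0$, let $A_m=A^{mT/t_0}$, and let $\mathcal F=\{\delta_o\}$.

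For $x\in A_m$ we have $P^T(x,A_{m+1})\ge e^{-\eta'T}\ge2f$, which is (H1). By (7),
$$\nu_{n+mT}(B(A_m,k))\le\big(d^{k+1}e^{-h_\alpha n}e^{-(h_\alpha-g')mT}\big)^{(\alpha-1)/\alpha},$$
and summing over $m$ gives (H2). By Proposition D.1, for every large even $n$ one cycle can be run with error at most $\epsilon$. It ends at time $t(n)=n+(M+J+1)T$ with the frontier supported on $B(A_M,(J+1)T)$. This set has $O(e^{g't(n)})$ vertices.

The mass $|\gamma_m|$ depends on $n$ only through the factor $\nu_n(o)$, and $\nu_{n+2}(o)\ge e_{\min}^2\nu_n(o)$. Since $|\gamma_m|f^{-m}$ at least doubles at each step, $t(n+2)\le t(n)+O(1)$. Also $t(n)\to\infty$. So every large $t$ satisfies $t(n)\le t\le t(n)+O(1)$ for some large even $n$.

Run the cycle for this $n$ and then use the default profile, except that in round $t$ we apply (6) with $X=B(\operatorname{supp}D_t,1)$. This sequence is admissible, and $|K_t|=O(e^{g't})$. Letting $g'$ decrease to $g(\eta)$ proves Theorem 3. ∎

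**Remark E.2 (The 3-regular tree).** For the simple random walk, $\nu_t$ is uniform on each sphere. The distance from $o$ is a reflected walk with upward probability $2/3$. By Stirling's formula, a sphere of radius $xt$ with the parity of $t$ has mass $e^{-tI(x)+o(t)}$, where
$$I(x)=\frac{1+x}2\ln\frac{3(1+x)}4+\frac{1-x}2\ln\frac{3(1-x)}2 .$$
Hence $h_\alpha=\min_{x\in[0,1]}\big[x\ln2+\frac\alpha{\alpha-1}I(x)\big]$.

Let $x_\eta\in(0,\frac13)$ solve $I(x_\eta)=\eta$. Taking $x=x_\eta$ gives $g(\eta)\le x_\eta\ln2$. By convexity of $I$, equality is attained when $\frac\alpha{\alpha-1}=\ln2/|I'(x_\eta)|$, and this number exceeds $2$. So $g(\eta)=x_\eta\ln2$, which tends to $\frac13\ln2$ as $\epsilon\to0$.
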